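\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{{\bf Z}}
\newcommand{\RR}{{\bf R}}
\newcommand{\odotZ}[1]{\overset{....}{#1}}
\newcommand{\Proof}{\noindent {\bf Proof.  }}
\newcommand{\FBOX}{\hspace*{\fill}$\rule{0.17cm}{0.17cm}$\medskip}

\begin{document}

\title{Fair Integral Submodular Flows by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Frank and Murota describes the decreasingly minimal
(dec-min) integral elements of a submodular flow polyhedron as the
integral elements of a face cut by a box of width at most one.
We give a short proof, in which Bernoulli's inequality is applied at
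the average of the dec-min elements. A single line of inequalities
then yields both the box and the face, without induction, a duality
theorem, or Farkas' lemma. The same argument covers infinite bounds,
as well as the extension to integrally convex sets treated by Murota
and Tamura.
\end{abstract}

\noindent
{\bf Keywords}: Submodular flow, Decreasing minimization,
Box-integer polyhedron.

\section{Introduction} \label{intro}

Let $Q\subseteq \RR^A$ be a polyhedron, let $\odotZ{Q}:=Q\cap \ZZ^A$,
and let $F$ be a subset of the finite set $A$. To compare the fairness
of two vectors, we list the components of each on $F$ in non-increasing
order. The vector whose list is lexicographically smaller is called
{\bf decreasingly smaller on $F$}. An element of $\odotZ{Q}$ is
{\bf $F$-dec-min} if no element of $\odotZ{Q}$ is decreasingly smaller
on $F$.

Frank and Murota determined the structure of the set of dec-min
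elements for base-polyhedra \cite{FM-M}, for network flows
\cite{FM-flow}, and finally for submodular flows \cite{FM}, which they
call {\bf base-flows}. Murota and Tamura \cite{MT} gave two proofs of a
corresponding theorem for integrally convex sets. The aim of this note
is to prove the theorem on base-flows in a simpler way.

\subsection{Main result} \label{main-result}

The following is Theorem~1.1 of \cite{FM}. The notation is explained in
Section~\ref{notation}.

\begin{theorem}[Frank and Murota] \label{MAIN}
Let $Q=Q(f,g;B)$ be a non-empty base-flow polyhedron on a digraph
$D=(V,A)$, where $B$ is an integral base-polyhedron and $f\le g$ are
integral bounds. Suppose that $f$ and $g$ are finite on $F\subseteq A$.
Then the set of $F$-dec-min elements of $\odotZ{Q}$ equals
$\odotZ{Q}(f^*,g^*;B^{\triangledown})$ for some face
$B^{\triangledown}$ of $B$ and some integral bounds $f^*,g^*$ with
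\[
f\le f^*\le g^*\le g
\qquad\hbox{and}\qquad
g^*(e)-f^*(e)\le 1 \quad (e\in F).
\]
\end{theorem}

The proof is in Section~\ref{description}. It uses two textbook facts:
base-flow polyhedra are integral, and a face of a polyhedron arises by
turning inequalities into equations. For completeness, both are proved
in Section~\ref{standard}. In Section~\ref{extension} we observe that
the proof needs neither finite bounds on $F$ nor any property of
base-flows beyond box-integrality.

We know of three earlier proofs. The original one \cite{FM} derives a
min-max formula for the number of saturated edges from total dual
integrality, and applies it within an induction on $|F|$. The two proofs
in \cite{MT} concern the case when $F$ contains every coordinate. The
first of them applies the Fenchel-type duality theorem for integrally
convex functions \cite{MT-Fenchel} to a rapidly increasing cost. The
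second is elementary and is the closest to ours. It confines the dec-min
elements to a unit cube by a level-by-level count at the midpoint of two
of them \cite[Section~4.1]{MT}. It then replaces the cost on this cube by
a linear function, corrects this function by Farkas' lemma, and uses the
barycenter of the dec-min elements to show that the corrected function
defines the required face \cite[Section~4.2]{MT}.

Our argument differs in two respects. First, we linearize the cost
\emph{before} knowing that the dec-min elements lie in a narrow box.
The linearization is exact inside the box and strictly too small at all
integral points outside it, and this makes the counting unnecessary.
Second, we take a face of the intersection of $Q$ with the box, not a
face of $Q$ itself. For this no dual vector is needed, and neither is
the correction.

\begin{remark} \rm
The individual ingredients are known. The exponential cost in
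Claim~\ref{cost} appears in \cite[Section~3]{FM-II} and
\cite[Remark~1.3]{FM}. The slopes of our function $\ell$ are those in
\cite[(4.25) and Claim~4.12]{MT}, and averages of dec-min elements also
occur in \cite{MT}, as just described. Interpolating a separable convex
cost linearly between consecutive integers is a classical device; see,
for example, Meyer \cite{Meyer}. Our contribution is the way they are
combined in \eqref{(chain)}. We do not reprove the other results of
\cite{FM}, such as the strongly polynomial algorithm for computing
$f^*$, $g^*$, and $B^{\triangledown}$. $\bullet$
\end{remark}

\subsection{Basic notions and notation} \label{notation}

We follow the notation of \cite{FM}. For $y\in \RR^V$ and
$Z\subseteq V$, put $\widetilde y(Z):=\sum_{v\in Z}y(v)$. A non-empty
{\bf integral base-polyhedron} is a set
\[
B=\{y\in\RR^V:\ \widetilde y(V)=p(V),\ \
\widetilde y(Z)\ge p(Z)\ \hbox{ for all } Z\subseteq V\},
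\]
where $p:2^V\to\ZZ\cup\{-\infty\}$ has $p(\emptyset)=0$, has $p(V)$
finite, and is {\bf supermodular}, that is,
$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$ for all $X,Y\subseteq V$.

By {\bf integral bounds} we mean functions $f:A\to\ZZ\cup\{-\infty\}$
and $g:A\to\ZZ\cup\{+\infty\}$. They define the {\bf integral box}
$T(f,g):=\{x\in\RR^A: f\le x\le g\}$. For $x\in\RR^A$, the
{\bf net in-flow} $\psi_x(v)$ at a node $v$ of $D=(V,A)$ is the sum of
$x$ over the edges entering $v$ minus its sum over the edges leaving
$v$. We write $\Psi_x(Z):=\widetilde{\psi_x}(Z)$. The
{\bf base-flow polyhedron} defined by these data is
\[
Q(f,g;B):=\{x\in T(f,g):\ \psi_x\in B\}.
\]
If it is non-empty, then $p(V)=0$, because $\Psi_x(V)=0$ for every $x$.
It is then described by the system
\begin{equation} \label{(system)}
f\le x\le g, \qquad \Psi_x(Z)\ge p(Z)\quad (Z\subseteq V),
\end{equation}
from which inequalities with an infinite side are omitted. A polyhedron
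is {\bf integral} if it is the convex hull of its integral elements.

\section{Two standard polyhedral facts} \label{standard}

Nothing in this section is new, and the reader who knows the two
statements may skip it. The first is due to Edmonds and Giles \cite{EG};
we give the usual argument with a chain of tight sets.

\begin{lemma} \label{integral}
If $B$, $f$, and $g$ are integral, then $Q(f,g;B)$ is integral.
\end{lemma}

\Proof
Each $y\in Q(f,g;B)$ lies in the polytope
$P:=Q(\lfloor y\rfloor,\lceil y\rceil;B)\subseteq Q(f,g;B)$, so it is
enough to show that every vertex $x$ of $P$ is integral. Call $Z$ tight
if $\Psi_x(Z)=p(Z)$. As $\Psi_x$ is modular, $p$ is supermodular, and
$\Psi_x\ge p$, the tight sets are closed under union and intersection.
Take a maximal chain $\emptyset=C_0\subset\dots\subset C_r=V$ of tight
sets, and call the sets $C_i-C_{i-1}$ blocks. If $Z$ is tight, then so is
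$C_{i-1}\cup(Z\cap C_i)$, which must therefore be $C_{i-1}$ or $C_i$.
Hence every tight set is a union of blocks.

Shrink each block to a node, keeping all edges. The net in-flow at each
new node is an integer, namely $p(C_i)-p(C_{i-1})$, so no node meets
exactly one non-loop edge of fractional value. Thus, if $x$ is not
integral, the fractional edges contain a circuit in the undirected
sense, possibly a loop. Let $d$ be $1$ on its forward edges, $-1$ on its
backward edges, and $0$ elsewhere. Then $\Psi_d$ vanishes on every
block, and hence on every tight set. So $x\pm\varepsilon d\in P$ for
small $\varepsilon>0$, which is impossible for a vertex.
\FBOX

The second fact can be found, for example, in
\cite[Section~8.3]{Schrijver}.

\begin{lemma} \label{face}
Let $R$ be the solution set of a finite system of linear inequalities,
and let $\ell$ be an affine function attaining its minimum over $R$.
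Then the set $R^*$ of minimizers is obtained by turning some
inequalities of the system into equations.
\end{lemma}

\Proof
Let $I$ consist of the inequalities that hold with equality throughout
$R^*$. By averaging points of $R^*$, we get a point $y\in R^*$ at which
all the other inequalities are strict. If $x\in R$ meets the members of
$I$ with equality, then $y+\varepsilon(y-x)\in R$ for small
$\varepsilon>0$. Since $y$ is a minimizer, this gives
$\ell(x)\le\ell(y)$, that is, $x\in R^*$.
\FBOX

\section{Description of the $F$-dec-min elements} \label{description}

\subsection{An exponential cost}

Let $N:=|F|+2$ and $\Phi(z):=\sum_{e\in F}N^{z(e)}$.

\begin{claim} \label{cost}
The $F$-dec-min elements of $\odotZ{Q}$ are the minimizers of $\Phi$
over $\odotZ{Q}$.
\end{claim}

\Proof
Vectors with the same sorted list on $F$ have the same cost. Suppose
that $z$ is decreasingly smaller on $F$ than $z'$, and let $t$ be the
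entry of the list of $z'$ at the first place where the lists differ.
From this place on, the entries of $z$ contribute at most
$|F|N^{t-1}<N^t$ to the cost. Hence $\Phi(z)<\Phi(z')$.
\FBOX

We shall also use Bernoulli's inequality: for every integer $t$,
\begin{equation} \label{(Bernoulli)}
1+(N-1)t\le N^t, \quad\hbox{with equality if and only if } t\in\{0,1\}.
\end{equation}
Indeed, the two sides agree at $0$ and $1$, and the right-hand side is
strictly convex.

\subsection{Proof of the main result} \label{mainproof}

\noindent
{\bf Proof of Theorem~\ref{MAIN}.}
Let $M$ be the set of $F$-dec-min elements of $\odotZ{Q}$. The set
$\odotZ{Q}$ is non-empty by Lemma~\ref{integral}, and its members have
only finitely many restrictions to $F$. Hence $M\neq\emptyset$, and we
can choose $z_1,\dots,z_k\in M$ so that every member of $M$ agrees on $F$
with some $z_i$. By Claim~\ref{cost}, $M$ consists of the elements of
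$\odotZ{Q}$ of minimum cost $\mu$. Define
\begin{align*}
m&:=(z_1+\dots+z_k)/k, \qquad a:=\lfloor m\rfloor,\\
R&:=\{x\in Q:\ a(e)\le x(e)\le a(e)+1 \ \hbox{ for all } e\in F\},\\
\ell(x)&:=\sum_{e\in F}N^{a(e)}\bigl[\,1+(N-1)(x(e)-a(e))\,\bigr].
\end{align*}
Then $m\in R$ and $\ell$ is affine. By \eqref{(Bernoulli)} with
$t=z(e)-a(e)$, every $z\in\odotZ{Q}$ satisfies
\begin{equation} \label{(chord)}
\ell(z)\le\Phi(z), \quad\hbox{with equality if and only if } z\in R.
\end{equation}
In particular, $\ell\ge\mu$ on $\odotZ{R}$. Now $R=Q(f',g';B)$, where
$f':=\max\{f,a\}$ and $g':=\min\{g,a+1\}$ on $F$, while $f':=f$ and
$g':=g$ on $A-F$. So $R$ is integral by Lemma~\ref{integral}, and
$\ell\ge\mu$ holds on the whole of $R$. Therefore
\begin{equation} \label{(chain)}
\mu\ \le\ \ell(m)\ =\ \frac1k\sum_{i=1}^k\ell(z_i)
\ \le\ \frac1k\sum_{i=1}^k\Phi(z_i)\ =\ \mu ,
\end{equation}
and equality holds throughout. By \eqref{(chord)}, each $z_i$ is in $R$.
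The choice of the $z_i$ now gives $M\subseteq R$. Since $\ell=\Phi$ on
$\odotZ{R}$, it follows that $M$ is the set of integral elements of
\[
R^*:=\{x\in R:\ \ell(x)=\mu\},
\]
which is the set of minimizers of $\ell$ over $R$.

By Lemma~\ref{face}, $R^*$ arises from the system \eqref{(system)} for
$R=Q(f',g';B)$ by turning some inequalities into equations. An equation
$x(e)=f'(e)$ lowers the upper bound of $e$ to $f'(e)$, and an equation
$x(e)=g'(e)$ raises its lower bound to $g'(e)$. The equations
$\Psi_x(Z)=p(Z)$ confine $\psi_x$ to a face $B^{\triangledown}$ of $B$.
Thus $R^*=Q(f^*,g^*;B^{\triangledown})$ with integral bounds
$f^*\ge f'$ and $g^*\le g'$, and $f^*\le g^*$ because
$R^*\neq\emptyset$. As $f\le f'$, $g'\le g$, and $g'-f'\le1$ on $F$, the
theorem follows.
\FBOX

\section{Infinite bounds and box-integer polyhedra} \label{extension}

A polyhedron is {\bf box-integer} if its intersection with every bounded
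integral box is integral. By Lemma~\ref{integral}, the polyhedra
$Q(f,g;B)$ with integral data are of this kind.

\begin{theorem} \label{general}
Let $Q\subseteq\RR^A$ be a box-integer polyhedron, let $F\subseteq A$,
and suppose that the set $M$ of $F$-dec-min elements of $\odotZ{Q}$ is
non-empty. Then $M$ is the set of integral elements of
$Q^{\triangledown}\cap T$, where $Q^{\triangledown}$ is a face of $Q$ and
$T$ is an integral box of width at most $1$ on $F$. If $Q=Q(f,g;B)$ with
integral data, then the conclusion of Theorem~{\rm\ref{MAIN}} holds even
if $f$ or $g$ takes infinite values on $F$.
\end{theorem}

\Proof
For arbitrary $z_1,\dots,z_k\in M$, define $m$, $a$, $R$, and $\ell$ as
in Section~\ref{mainproof}. Each $y\in R$ lies in the integral polytope
$Q\cap T(\lfloor y\rfloor,\lceil y\rceil)\subseteq R$, so $R$ is
integral. Hence \eqref{(chain)} is valid and gives
$z_1,\dots,z_k\in R$. The case $k=2$ shows that any two members of $M$
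differ by at most $1$ on each element of $F$, so $M$ has only finitely
many restrictions to $F$.

We may therefore choose the $z_i$ as in Section~\ref{mainproof}, and
conclude as there that $M$ is the set of integral elements of $R^*$.
Apply Lemma~\ref{face} to a linear description of $Q$ together with the
inequalities $a(e)\le x(e)\le a(e)+1$ $(e\in F)$. The equations coming
from $Q$ define $Q^{\triangledown}$, and the remaining ones shrink the
box to $T$. For base-flows, the last paragraph of
Section~\ref{mainproof} applies unchanged.
\FBOX

\begin{remark} \rm
The statement on base-flows in Theorem~\ref{general} is the extension of
Theorem~\ref{MAIN} obtained in \cite[Section~6]{FM}, where it is deduced
from a characterization of the existence of $F$-dec-min elements.
Integrally convex sets are the sets of integral elements of box-integer
polyhedra (see \cite[Section~2.1]{MT}), so the case $F=A$ gives the
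structural theorem \cite[Theorem~1.3]{MT}. $\bullet$
\end{remark}

\end{document}
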